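# Worst-Case Cost of the Majorize–Minimize Stepsize Search in Subspaces of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Majorize–minimize (MM) subspace algorithms compute an $M$-dimensional stepsize by repeating a closed-form update. This paper bounds the worst-case number of repetitions needed to solve the stepsize problem to a fixed relative accuracy, for the Geman–Reynolds majorant and the hyperbolic potential. Let $\kappa$ be the current criterion value divided by the product of the regularization and smoothing parameters. For $M=1$, the exact order is $\kappa^{1/3}$. No line search based on quadratic majorants does better if its iterates depend continuously on the starting point. For fixed $M\ge2$, the order is at least $\kappa^{(M-1)/(M+1)}$, so three directions are already polynomially costlier than one. The order also lies between $\kappa^{1-2^{-\lfloor (M-1)/6\rfloor}}$ and $\kappa^{1-3^{-M-2}}$. Hence the exponent stays below the value 1 of the Geman–Yang majorant, but approaches it exponentially fast as $M$ grows.

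**Index Terms**—Half-quadratic algorithms, lower bounds, quadratic majorization, stepsize strategy, subspace optimization.

## I. INTRODUCTION

Edge-preserving restoration of an image $x\in\mathbb R^N$ from noisy linear measurements $y$ is commonly performed by minimizing

$$F(x)=\|Hx-y\|^2+\lambda\sum_{c=1}^C\sqrt{\delta^2+\|V_cx-\omega_c\|^2}. \tag{1}$$

Subspace algorithms update $x_k$ by approximately minimizing $s\mapsto F(x_k+D_ks)$, where $D_k$ has a small number $M$ of columns.

For $M=1$, Labat and Idier [2] compute $s$ by $J$ successive minimizations of quadratic majorants, of either the Geman–Reynolds (GR) type [3] or the Geman–Yang (GY) type [4]. Chouzenoux, Idier and Moussaoui [1] extend this search to any $M$. They prove that the outer algorithm converges for every $J\ge1$. Their proof uses only the first column of $D_k$ and the decrease achieved by the first subiteration. It does not say how large $J$ must be for the search to collect the decrease that the subspace offers.

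We study this question in terms of the ratio $\kappa=F(x_k)/(\lambda\delta)$. A small dimension might be expected to make the problem easy, or at least to leave the scalar behavior unchanged up to a constant. Table I shows that neither is true.

**TABLE I.** Worst-case number of subiterations at fixed relative accuracy. Constants may depend on $M$, on the accuracy and on the tuning parameters.

| Search | Lower bound | Upper bound |
|---|---|---|
| GR, $M=1$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ |
| GR, $M\ge2$ | $\kappa^{(M-1)/(M+1)}$ | $\kappa^{1-3^{-M-2}}$ |
| GR, $M\ge6r+1$ | $\kappa^{1-2^{-r}}$ | $\kappa^{1-3^{-M-2}}$ |
| GY, any $M$ | $\kappa$ | $\kappa$ |

Section II defines the search and reviews earlier work. Section III states the results, and Section IV builds the slow instances. The remaining proofs are in the Appendix.

## II. MM STEPSIZE SEARCH

### A. The Stepsize Problem

The restriction of (1) to an affine subspace has the same form as (1). After dividing by $\lambda\delta$ and renaming the matrices and vectors, it reads

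$$f(s)=\|Hs-y\|^2+\sum_{c=1}^C w_c(s),\qquad s\in\mathbb R^M, \tag{2}$$

where $w_c(s)=w(\|V_cs-\omega_c\|)$ and $w(t)=\sqrt{1+t^2}$. We make the usual assumption:

**(H)** The matrices $H,V_1,\dots,V_C$ have no common nonzero null vector.

Then $f$ is strictly convex and coercive. Let $s^*$ be its minimizer. For a fixed $\theta\in(0,2)$, the GR search of [1] is

$$s_{j+1}=s_j-\theta B(s_j)^{-1}\nabla f(s_j),\qquad B(s)=2H^TH+\sum_c\frac{V_c^TV_c}{w_c(s)}. \tag{3}$$

The recurrence is invariant under affine changes of variables, so we allow any starting point $s_0$. Write

$$f_0=f(s_0)\ge1,\quad S=\{f\le f_0\},\quad d_j=s_{j+1}-s_j,\quad E_j=d_j^TB(s_j)d_j.$$

The matrix $B(s_j)$ defines a quadratic tangent majorant of $f$ at $s_j$, by concavity of the square root. With $\nu=1/\theta-1/2$, this gives

$$f(s_j)-f(s_{j+1})\ge\nu E_j. \tag{4}$$

By convexity, we also have, for every $z$,

$$\theta\,\big(f(s_j)-f(z)\big)\le d_j^TB(s_j)(z-s_j). \tag{5}$$

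### B. Worst-Case Cost

Fix $\varepsilon\in(0,1/2]$. Let $J_M(\kappa)$ be the smallest integer $J$ such that

$$f(s_J)-f(s^*)\le\varepsilon f_0$$

for every criterion (2) on $\mathbb R^M$ satisfying (H) and every $s_0$ with $f_0\le\kappa$. This quantity is nondecreasing in $M$: one may add a variable, add its square to $f$, and start it at zero.

Throughout, $\kappa$ is large. The constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $M$, $\theta$ and $\varepsilon$, unless stated otherwise.

### C. Earlier Work

Recurrence (3) is a half-quadratic, or iteratively reweighted least squares (IRLS), algorithm in $M$ variables.

*1) Upper bounds:* Convergence and local rates are analyzed in [5]. The global bounds of [7], [8] on the error after $j$ steps are proportional to $1/(\delta j)$, which corresponds to exponent 1 in Table I. Linear rates for the outer subspace algorithm are given in [6]. Modified reweighting rules need about $C^{1/3}$ steps at fixed accuracy [13], [14], but those results do not apply to (3). Our scalar upper bound treats steps of large and small energy separately, in the spirit of these two papers.

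*2) Failure examples:* Without smoothing, IRLS can stall by landing on a zero residual [9], [10]. A failure with an adaptive smoothing rule is given in [11]. Numerical evidence that the worst one-step rate deteriorates with the dimension appears in [12]. Our instances land near zero residuals at every step. We know of no earlier matching bounds in $\kappa$ for the scalar search, and of no earlier result on how the exponent varies with a fixed $M$.

*3) Tools:* The nested zigzag of Section IV is inspired by Klee–Minty cubes [15] and deformed products [16]. Lemma 1 uses a covering argument of a kind familiar in dynamical systems [17].

## III. COST AS A FUNCTION OF THE DIMENSION

### A. Line Search

**Theorem 1:** We have $\kappa^{1/3}\lesssim J_1(\kappa)\lesssim\kappa^{1/3}$.

Moreover, the lower bound holds for every scalar search of the form $s_{j+1}=s_j-\theta_jf'(s_j)/b_j$ whose iterates depend continuously on $s_0$. Here $\theta_j\in[0,2]$, and $b_j$ is the curvature of any quadratic tangent majorant of $f$ at $s_j$.

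*Proof:* See Appendix A. ∎

Thus, within this class, neither a tighter majorant nor a better relaxation schedule improves the order of the GR line search.

### B. Multidimensional Search

**Theorem 2:** For every $\theta\in(0,2)$:

(a) $J_M(\kappa)\gtrsim\kappa^{(M-1)/(M+1)}$ for $M\ge2$.

(b) $J_M(\kappa)\gtrsim\kappa^{1-2^{-r}}$ for every integer $r\ge1$ and $M\ge6r+1$.

*Proof:* See Section IV. ∎

The exponential form of the bound in (b) cannot be improved.

**Theorem 3:** For every $M\ge1$ and $\theta\in(0,2)$, we have $J_M(\kappa)\lesssim\kappa^{1-3^{-M-2}}$.

*Proof:* See Appendix B. ∎

In terms of $\alpha_M=\limsup_{\kappa\to\infty}\ln J_M(\kappa)/\ln\kappa$, the three theorems give $\alpha_1=1/3$, $\alpha_3\ge1/2$, and

$$3^{-M-2}\le1-\alpha_M\le2^{-\lfloor(M-1)/6\rfloor}.$$

*Remark 1:* The GY search replaces $B$ by $2H^TH+a^{-1}\sum_cV_c^TV_c$, with $a\in(0,1)$ fixed. Its cost has exact order $\kappa$. For the lower bound, take $f=w$ and $s_0=\kappa-1$, so that every step is shorter than 2. For the upper bound, note that $(s^*-s_j)^TB(s^*-s_j)\lesssim f_0^2/a$. Then (5) gives $E_j\gtrsim a$ until the accuracy is reached, and (4) concludes.

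*Remark 2:* Adding directions can slow the search polynomially. Take an instance of Theorem 2(a) with $N=M=3$, and choose $s^*-s_0$ as the first column of an invertible $D_k$. This descent direction is a preconditioned negative gradient for some positive definite preconditioner. The search along this column alone needs $O(\kappa^{1/3})$ subiterations. With all three columns, the minimum is the same, but the search needs $\gtrsim\kappa^{1/2}$. In contrast, the one-step bound of [6] is best for the largest subspace.

*Remark 3:* The slow starting points are specially chosen. The theorems make no claim about typical data or about the number of outer iterations.

## IV. CONSTRUCTION OF SLOW SEARCHES

We design a long path that visits vertices of a hyperplane arrangement, with each hyperplane used many times. Each hyperplane gives one term of $f$. At each vertex, the $M$ vanishing residuals dominate the GR matrix and steer the search toward the next vertex.

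### A. From a Vertex Path to an Exact Orbit

Consider points $v_0,\dots,v_T\in\mathbb R^M$ and a finite family of real affine functions $\rho_c$. For each $t<T$, let $\mathcal A_t$ be a set of $M$ *active* indices whose gradients form a basis. Let $|g|_t$ be the $\ell_1$ norm of the coordinates of a vector $g$ in that basis. Then

$$|g^Td|\le|g|_t\max_{c\in\mathcal A_t}|\nabla\rho_c^Td|. \tag{6}$$

Given $K\ge1$ and $\eta,U>0$, we require the following for all $t<T$.

**(S1)** For $c\in\mathcal A_t$, we have $\rho_c(v_t)=0$ and $1/2\le\rho_c(v_{t+1})\le2$. If $t+1<T$, then also $|\nabla\rho_c|_{t+1}\le K$.

**(S2)** The inactive functions do not vanish at $v_t$, and

$$\sum_{c\notin\mathcal A_t}\frac{(1+|\nabla\rho_c|_t)^2}{|\rho_c(v_t)|}\le\eta U.$$

**(S3)** All coordinates of $-\sum_{c\notin\mathcal A_t}\operatorname{sgn}(\rho_c(v_t))\nabla\rho_c$ in the active basis lie in $[U/K,KU]$.

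We also require one global condition.

**(S4)** There are at most $UT$ functions, and some point $z$ satisfies

$$\sum_c|\rho_c(v_0)|\le9UT,\qquad\sum_c|\rho_c(v_T)|\ge6UT,\qquad\sum_c|\rho_c(z)|\le UT.$$

**Lemma 1:** Assume (S1)–(S4), with $\eta$ small enough and $U$ large enough in terms of $K,M,\theta$. Let $f(s)=\sum_cw(a\rho_c(s))$ with $a=16KU$. Then (H) holds, and (3) has an orbit with

$$f_0\le160KU^2T,\qquad f(s_T)-f(s^*)>f_0/2.$$

*Proof:* See Appendix C. ∎

### B. A Nested Zigzag

Choose integers $n_1,\dots,n_m\ge2$. Set $\tau_0=1$, $\tau_\ell=n_\ell\tau_{\ell-1}$ and $T=\tau_m$. In coordinates $(u_0,\dots,u_m)$, consider the path

$$u_\ell(t)=\operatorname{dist}(t,2\tau_\ell\mathbb Z).$$

We have $u_m(t)=t$ on $[0,T]$, and $u_{\ell-1}(t)=\operatorname{dist}(u_\ell(t),2\tau_{\ell-1}\mathbb Z)$.

The *type* of an integer time $t$ is the sign vector $\beta(t)=u(t+1)-u(t)\in\{\pm1\}^{m+1}$. For $\ell\ge1$, both $u_\ell(t)$ and $u_\ell(t+1)$ lie in a cell $[k\tau_{\ell-1},(k+1)\tau_{\ell-1}]$. Denote its index by $k=k_\ell(t)\in\{0,\dots,n_\ell-1\}$. The affine function

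$$L_{\ell,k}=u_\ell-(-1)^ku_{\ell-1}-2\lceil k/2\rceil\tau_{\ell-1}$$

vanishes while the path is in cell $k$. In particular, $(-1)^{k_\ell(t)}=\beta_\ell(t)\beta_{\ell-1}(t)$.

For every sign vector $\beta$, define the functions *of type* $\beta$ by

$$G_{\beta,0}=\beta_0u_0+\frac{1-\beta_0}2,\qquad G_{\beta,\ell,k}=(m+1)\beta_\ell L_{\ell,k}+G_{\beta,0},$$

where $1\le\ell\le m$, $0\le k<n_\ell$ and $(-1)^k=\beta_\ell\beta_{\ell-1}$.

At time $t<T$, we call $G_{\beta(t),0}$ and the $G_{\beta(t),\ell,k_\ell(t)}$ active. They equal 0 at $u(t)$ and 1 at $u(t+1)$. With $\beta=\beta(t)$, their gradients are

$$\beta_0\nabla u_0\quad\text{and}\quad(m+1)(\beta_\ell\nabla u_\ell-\beta_{\ell-1}\nabla u_{\ell-1})+\beta_0\nabla u_0,\qquad 1\le\ell\le m.$$

These form a triangular basis, in which every $\nabla u_\ell$ has bounded coordinates. Since $\beta_m(t)=1$, their sum telescopes:

$$\sum_{G\text{ active}}\nabla G=(m+1)\nabla u_m. \tag{7}$$

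Functions of other types may also vanish at $u(t)$. To prevent this, fix distinct numbers $\xi_\beta\in[0,1/(4m)]$, and let $\gamma>0$ be their smallest gap. Let $v_t$ be $u(t)$ with $\xi_{\beta(t)}$ added to the coordinate $u_0$. In every function of type $\beta$, replace $u_0$ by $u_0-\xi_\beta$.

The coefficient of $u_0$ in each function is $\pm1$ or $\pm m$, and all values on the original path were integers. Therefore:

**(P1)** Each value on the path changes by at most $1/4$. Values of functions of type $\beta(t)$ at time $t$ do not change.

**(P2)** At $v_t$, every function of another type is at distance at least $\gamma$ from $\mathbb Z$.

### C. Proof of Theorem 2(a)

Take $m=M-1$ and $n_\ell=q$ for all $\ell$, where $q$ is a large integer. Then $T=q^m$. Use all the functions $G$, of which there are $O(q)$, together with the always inactive function

$$\rho_0=U(8T-u_m).$$

Condition (S1) follows from (P1), because every $\nabla G$ has bounded coordinates in every active basis.

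An inactive $G$ of type $\beta(t)$ has absolute value $(m+1)|k-k_\ell(t)|\tau_{\ell-1}\ge1$ at $v_t$. The other inactive ones are covered by (P2). Also $\rho_0(v_t)\ge7UT$ and $|\nabla\rho_0|_t=O(U)$. Hence the sum in (S2) is $O(q+U/T)$.

By (7), the coordinates in (S3) equal $U/(m+1)+O(q)$.

Let $z$ have $u_m=8T$ and all other coordinates zero. At $v_0$, $v_T$ and $z$, the function $\rho_0$ equals $8UT$, $7UT$ and $0$, while $\sum|G|=O(qT)$.

Now fix $K$ in terms of $m$, then $\eta$ as required by Lemma 1. Take $U$ to be a sufficiently large constant multiple of $q$. All four conditions hold for large $q$. Lemma 1 gives an instance with $f_0\lesssim q^{m+2}$ that needs more than $q^m$ subiterations. Taking $q$ of order $\kappa^{1/(m+2)}$ proves (a). ∎

### D. Proof of Theorem 2(b)

In the previous construction, $U$ must exceed the number of hyperplanes, because the path crosses them and their signs change. We now lift each level onto a convex polygon. The path then stays on one side of all distant hyperplanes, and their total gradient can be cancelled once and for all.

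*1) Parameters:* Take $m=3r$ and $n_\ell=q^{e_\ell}$, where

$$(e_1,\dots,e_m)=(2,4,\dots,2^r,\ \ 2^{r-1},2^{r-1},2^{r-2},2^{r-2},\dots,1,1).$$

Summing geometric series gives

$$e_\ell\le2+\sum_{i<\ell}e_i,\qquad2e_\ell\le2+\sum_{i>\ell}e_i,\qquad\sum_ie_i=2^{r+2}-4.$$

Hence

$$n_\ell\le q^2\tau_{\ell-1},\qquad n_\ell^3\tau_{\ell-1}\le q^2T,\qquad n_\ell^4\le q^4T, \tag{8}$$

where the third inequality follows from the first two.

*2) Lifting:* Add coordinates $Y_1,\dots,Y_m$, so that the dimension is $2m+1=6r+1$. Along the path, let $Y_\ell$ be the piecewise linear interpolant of $u_\ell^2/\tau_{\ell-1}$ at the multiples of $\tau_{\ell-1}$. Define

$$P_{\ell,k}=Y_\ell-(2k+1)u_\ell+k(k+1)\tau_{\ell-1}.$$

On the unshifted path, at a point where $u_\ell=(k+i)\tau_{\ell-1}$ with $i\in\mathbb Z$,

$$P_{\ell,k}=i(i-1)\tau_{\ell-1},\qquad L_{\ell,k}=2\lfloor i/2\rfloor\tau_{\ell-1}.$$

Both functions are linear between such points. So $P_{\ell,k}$ vanishes in cell $k$, and it is an integer at integer times. With $h=|k-k_\ell(t)|$, we have at time $t$ on the unshifted path

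$$|L_{\ell,k}|\le P_{\ell,k},\qquad P_{\ell,k}\ge h(h-1)\tau_{\ell-1}. \tag{9}$$

Keep the functions $G_{\beta,0}$, and replace each $G_{\beta,\ell,k}$ by the pair

$$\rho^\pm=G_{\beta,\ell,k}\pm3(m+1)P_{\ell,k}.$$

A pair is active when its function $G$ is. Finally, add the always inactive function

$$\rho_0=U(8T-u_m)-R,\qquad R=\sum_{\text{pairs}}(\rho^+-\rho^-).$$

*3) Condition (S1):* Sums and differences of the active pairs recover the active $\nabla G$ and the $\nabla P_{\ell,k_\ell(t)}$. The active gradients therefore form a basis. Since

$$\nabla P_{\ell,k}=\nabla P_{\ell,k_\ell(t)}-2(k-k_\ell(t))\nabla u_\ell,$$

we obtain

$$|\nabla\rho^\pm|_t=O(1+h). \tag{10}$$

Now (S1) follows from (P1) and $|k_\ell(t+1)-k_\ell(t)|\le1$.

*4) Condition (S4):* Let $z$ again have $u_m=8T$ and all other coordinates zero. On the path and at $z$, each of the $O(n_\ell)$ functions of level $\ell$ is $O(n_\ell^2\tau_{\ell-1})$. By (8), both $\sum_{c\ne0}|\rho_c|$ and $|R|$ are $O(q^2T)$ at these points. There are $O(T)$ functions. Hence (S4) holds, and $\rho_0\ge6UT$ on the path, once $U/q^2$ is large enough.

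*5) Condition (S2):* Call a pair *distant* at time $t$ if $h\ge2$. Then $P_{\ell,k}\ge2$, so (9) and (P1) give

$$|G_{\beta,\ell,k}|\le(m+1)P_{\ell,k}+5/4\le2(m+1)P_{\ell,k}$$

at $v_t$. Consequently,

$$\pm\rho^\pm(v_t)\ge(m+1)P_{\ell,k}\ge h^2\tau_{\ell-1}. \tag{11}$$

By (8), (10) and (11), the distant pairs contribute $O(\sum_\ell n_\ell/\tau_{\ell-1})=O(q^2)$ to (S2).

Apart from $\rho_0$, only $O(1)$ other inactive functions remain. None has type $\beta(t)$, because that type forces $h$ to be even, and $h=0$ would make the pair active. By (P2) and the integrality of $P_{\ell,k}$, they contribute $O(1)$.

Finally, $|\nabla\rho_0|_t=O(U+\max_\ell n_\ell^2)$. By (8), $\rho_0$ contributes $O(U/T+q^4/U)$. For $U\ge q^2$, the whole sum is thus $O(q^2+U/T)$.

*6) Condition (S3):* By (11), each distant pair cancels its own contribution to $\nabla R$ exactly. The vector in (S3) is therefore $U\nabla u_m$ plus a remainder with bounded active coordinates. By (7), each active coordinate of $U\nabla u_m$ equals $U/(m+1)$ or $U/(2m+2)$.

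*7) Conclusion:* Fix $K$ and $\eta$ as before, and take $U$ to be a large constant multiple of $q^2$. For large $q$, Lemma 1 gives an instance with $f_0\lesssim q^4T=q^{2^{r+2}}$ that needs more than $T=q^{2^{r+2}-4}$ subiterations. This proves (b) for $M=6r+1$. Monotonicity in $M$ gives the rest. ∎

## V. CONCLUSION

The convergence guarantee of the MM line search extends to subspaces, but its worst-case cost does not. For the hyperbolic potential at fixed relative accuracy, the scalar GR search needs order $\kappa^{1/3}$ subiterations, which is optimal among continuous searches based on quadratic majorants. Three directions already require order $\kappa^{1/2}$ at least. In every fixed dimension, GR retains a polynomial advantage over GY, but the exponent of this advantage decays exponentially with $M$.

We have not determined the exact value of $\alpha_M$ for any $M\ge2$. In particular, we do not know whether the memory gradient case $M=2$ has exponent $1/3$.

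## APPENDIX

### A. Proof of Theorem 1

*Lower bound.* For an integer $T\ge1$, set $a=18T$, $b=8Ta$, and

$$f(s)=w\big(b(8T-s)\big)+\sum_{i=0}^{T-1}w\big(a(s-i)\big).$$

Since $|t|\le w(t)\le1+|t|$,

$$f(0)\le8.25\,Tb,\qquad f(8T)\le1.25\,Tb,\qquad f(s)\ge7Tb\ \text{ for }s\le T.$$

In particular, $s^*>T$. Moreover, $|f'|\le b+Ta=a^2/2$. At an integer $i\in[0,T)$, any tangent majorant has curvature at least $f''(i)\ge a^2$. A step from such an integer therefore has length at most 1.

We claim that, for each $j\le T$, some $s_0\in[0,s^*]$ yields $s_j\le j$. This is clear for $j=0$. Suppose it holds for some $j<T$. The start $s_0=s^*$ yields $s_j=s^*>j$. By the intermediate value theorem, some start in $[0,s^*]$ yields $s_j=j$, and then $s_{j+1}\le j+1$.

For $j=T$, we obtain a start with $f_0\le f(0)\le1188\,T^3$ and $f(s_T)-f(s^*)\ge5.75\,Tb>f_0/2$.

*Upper bound.* Consider the steps with $f(s_j)-f(s^*)>\varepsilon f_0$. If there are any, rescale $s$ so that the interval $S$ has length 1, and put $a_c=\|V_c\|$. The triangle inequality at the endpoints of $S$ gives

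$$\sum_ca_c\le2f_0,\qquad\|H\|^2\le4f_0.$$

Let $t_{cj}=a_c|d_j|/w_c(s_j)$. Then (5) with $z=s^*$ gives

$$\theta\varepsilon f_0\le8f_0|d_j|+\sum_ca_ct_{cj}. \tag{12}$$

A step that reaches or crosses $s^*$ has $E_j\ge\theta(f(s_j)-f(s^*))$ by (5). By (4), it multiplies the error by at most $\theta/2$. There are thus $O(1)$ such steps, and the iterates move monotonically between them. Hence the segments $I_j$ joining $s_j$ to $s_{j+1}$ cover each point $O(1)$ times.

Set $\Gamma=\kappa^{1/3}$. By (4), at most $\Gamma/\nu$ steps have $E_j>\Gamma^2$. For the others, $t_{cj}\le\sqrt{E_j}\le\Gamma$, because $w_c\ge1$. Concavity of the logarithm and the bound $w_c(s)\le w_c(s_j)+a_c|s-s_j|$ give

$$t_{cj}\le\frac{\Gamma\ln(1+t_{cj})}{\ln(1+\Gamma)}\le\frac{3\Gamma}{\ln\kappa}\int_{I_j}\frac{a_c}{w_c(s)}\,ds.$$

For some $\zeta_c$, we have $w(a_c(s-\zeta_c))\le w_c(s)\le\kappa$ on $S$. Therefore $\int_Sa_c/w_c\le2\operatorname{arsinh}\kappa$. Summing (12) over these other steps gives a right-hand side of $O(f_0\Gamma)$, so there are $O(\Gamma)$ of them. ∎

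### B. Proof of Theorem 3

For $s,z\in S$, we have $\|H(z-s)\|^2\le4f_0$ and $\|V_c(z-s)\|\le w_c(z)+w_c(s)$. Hence

$$(z-s)^TB(s)(z-s)\le f_0\Big(11+\max_c\frac{w_c(z)}{w_c(s)}\Big).$$

By (5) and the Cauchy–Schwarz inequality, whenever $f(z)\le f(s_j)$,

$$\theta^2\big(f(s_j)-f(z)\big)^2\le E_jf_0\Big(11+\max_c\frac{w_c(z)}{w_c(s_j)}\Big). \tag{13}$$

Suppose that $f(s_j)-f(s^*)>\varepsilon f_0$ for $0\le j<T$. With $z=s^*$, the last factor in (13) is at most $12f_0$, so $E_j\ge\theta^2\varepsilon^2/12$. Each of these steps thus decreases $f$ by at least a positive constant. In particular, $\Delta:=\kappa/T\gtrsim1$.

Define $p_0=1$, $p_{i+1}=3p_i+1$ and $W_i=\Delta^{2p_i+1}$. Then $p_{M+1}=(3^{M+2}-1)/2$. We show that $\kappa\lesssim\Delta^{p_{M+1}}$, which implies the theorem. Suppose instead that $\kappa/\Delta^{p_{M+1}}$ exceeds a sufficiently large constant.

We construct nested index sets $\mathcal I_0\supset\dots\supset\mathcal I_{M+1}$ with $|\mathcal I_i|\gtrsim\kappa/\Delta^{p_i}$. Let $\mathcal I_0=\{j<T:E_j\le2\Delta/\nu\}$. By (4), $|\mathcal I_0|\ge T/2$.

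Given $\mathcal I_i$ with $i\le M$, let $z_i$ be the iterate with the largest index in $\mathcal I_i$. Every $j$ in the first half of $\mathcal I_i$ satisfies $f(s_j)-f(z_i)\gtrsim\kappa/\Delta^{p_i}$. Since $\kappa/W_i$ is large, (13) provides a term $c$, depending on $j$, with

$$w_c(z_i)\gtrsim\frac\kappa{W_i}\,w_c(s_j)\ge\frac\kappa{W_i}. \tag{14}$$

Because $\sum_cw_c(z_i)\le\kappa$, only $O(W_i)$ terms can occur. One of them therefore satisfies (14) on a subset $\mathcal I_{i+1}$ of size $\gtrsim|\mathcal I_i|/W_i\gtrsim\kappa/\Delta^{p_{i+1}}$.

For this term, define the affine function

$$\chi_i(s)=\frac{(V_cs-\omega_c)^T(V_cz_i-\omega_c)}{\|V_cz_i-\omega_c\|^2}.$$

As $w_c(z_i)$ is large, $\|V_cz_i-\omega_c\|\ge w_c(z_i)/2$. Then (14) gives

$$\chi_i(z_i)=1,\qquad|\chi_i|\lesssim W_i\ \text{ on }S,\qquad|\chi_i(s_j)|\lesssim W_i/\kappa\ \text{ for }j\in\mathcal I_{i+1}.$$

Finally, let $z_{M+1}$ be any iterate indexed in $\mathcal I_{M+1}$, and set $\chi_{M+1}\equiv1$.

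Affine functions on $\mathbb R^M$ form a space of dimension $M+1$, so the matrix $[\chi_i(z_k)]_{0\le i,k\le M+1}$ is singular. In its determinant, the identity permutation contributes 1. Every other permutation uses an entry with $k>i$, so its contribution is

$$O\Big(\kappa^{-1}\prod_{i=0}^MW_i\Big)=O\big(\Delta^{p_{M+1}-1}/\kappa\big).$$

These contributions are too small to cancel 1, a contradiction. ∎

### C. Proof of Lemma 1

In this proof, implied constants may also depend on $K$. Assumption (H) holds because the active gradients span $\mathbb R^M$.

For two points $s,s'$, put

$$\hat\rho_c=\rho_c(s)+\frac{\rho_c(s')-\rho_c(s)}\theta,\qquad\pi_c=\frac{a\hat\rho_c}{w(a\rho_c(s))}.$$

Recurrence (3) maps $s$ to $s'$ if and only if

$$\sum_c\pi_c\nabla\rho_c=0. \tag{15}$$

Set $Z=96K^2/\theta$ and $X_T=\{v_T\}$. For $t<T$, define the parallelepiped

$$X_t=\{s:\ 0\le a\rho_c(s)\le Z\ \text{ for all }c\in\mathcal A_t\}.$$

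We show that every $s'\in X_{t+1}$ has a preimage in $X_t$. Fix $s'$, and let $s$ range over $X_t$.

*Active terms.* By (S1) and (6), $\rho_c(s)=O(1/U)$ and $\rho_c(s')=\rho_c(v_{t+1})+O(1/U)$ for $c\in\mathcal A_t$. For large $U$, it follows that

$$1/8\le\hat\rho_c\le3/\theta,\qquad|\rho_c(s')-\rho_c(s)|\le3. \tag{16}$$

*Inactive terms.* Let $c\notin\mathcal A_t$ and $g_c=|\nabla\rho_c|_t$. Condition (S2) implies $g_c\le\eta U|\rho_c(v_t)|$. By (6),

$$|\rho_c(s)-\rho_c(v_t)|\le g_cZ/a=O(\eta)\,|\rho_c(v_t)|. \tag{17}$$

By (6) and (16), $|\rho_c(s')-\rho_c(s)|\le3g_c$. Using $|x/w(x)-\operatorname{sgn}x|\le1/|x|$, we get, for small $\eta$,

$$\big|\pi_c-\operatorname{sgn}\rho_c(v_t)\big|\lesssim\frac{1+g_c}{|\rho_c(v_t)|}.$$

Write $-\sum_{c\notin\mathcal A_t}\pi_c\nabla\rho_c=\sum_{c\in\mathcal A_t}\mu_c(s)\nabla\rho_c$. By (S2), the continuous functions $\mu_c$ differ from the coordinates in (S3) by $O(\eta U)$. For small $\eta$, they lie in $[U/(2K),2KU]$.

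*Fixed point.* Equation (15) now reads

$$w(a\rho_c(s))=\phi_c(s):=\frac{a\hat\rho_c}{\mu_c(s)},\qquad c\in\mathcal A_t.$$

By (16) and $a=16KU$, we have $1\le\phi_c\le Z$. Map $s$ to the unique point $\tilde s$ with $a\rho_c(\tilde s)=\sqrt{\phi_c(s)^2-1}$ for all $c\in\mathcal A_t$. This map is continuous from $X_t$ into itself. By Brouwer's theorem it has a fixed point, which solves (15).

*Conclusion.* Working backward from $s_T=v_T$ yields an orbit with $s_0\in X_0$. By (17) and (S4),

$$f_0\le(1+O(\eta))(9a+1)UT+MZ\le9.5\,aUT.$$

Condition (S4) also gives

$$f(s_T)-f(s^*)\ge f(v_T)-f(z)\ge6aUT-(a+1)UT>4.75\,aUT.$$

Both claims follow. ∎
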